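# Near-Optimal Collaboration in Heterogeneous Teams via Barrier-Priced Common-Pool Resource Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents with different and unknown skills divide their time among $m$ operations, such as servicing and reviewing tasks of several types. Each operation is a common pool that pays everyone the same amount per unit of work, and these rates depend only on the team's total output. We assume that agents maximize their pay over compact convex sets that allow some work on every operation. The team objective is continuous, concave, nondecreasing and positive, and payments face no budget constraint. For every $\varepsilon\in(0,1]$, we construct one set of rates under which every such team, of any size, has a Pure Nash Equilibrium (PNE), and the price of anarchy is at most $1+\varepsilon$. The leverage of these rates, meaning the largest elasticity of pay under a common scaling of output, is $O(m/\varepsilon^2)$. For the service and review of $m/2$ task types and small $\varepsilon$, this order is optimal among locally Lipschitz rates with quasiconcave utilities. With leverage $O(m^2/\varepsilon^2)$, our construction also makes the PNE unique. With leverage $O(m^4/\varepsilon^4)$, best responses by uniformly sampled agents converge to it almost surely from every initial profile.

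**Index Terms**—Best response dynamics, CPR game, Heterogeneous tasks, Price of anarchy, Self-concordant barrier, Utility design.

## I. Introduction

A team delivers a task only when every stage of that task is complete. A manager who knows the speed of each member at each stage can maximize throughput by linear programming [2]. When members choose their own work and their speeds are unknown, the manager must rely on incentives. The simplest incentive is a posted payment per completed operation. It needs no reports, treats all members alike, and cannot be exploited by exchanging credit for work.

Gupta, Bopardikar and Srivastava [1] proposed such a scheme for a team that services and reviews one type of task. In their Common-Pool Resource (CPR) game, the payment per review depends on the gap between the total service and review rates. They study uniqueness of the PNE, best response dynamics and inefficiency, and they pose heterogeneous tasks as an open problem.

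Their motivating goal, maximum throughput, is unresolved even for one task type. The inefficiency bounds in [1] compare the PNE with the allocation that maximizes the sum of the designed utilities, and in the worked example these bounds are at least two. The design also uses the team's total service capacity. We ask whether common-pool payments, chosen with no knowledge of the team, can secure almost all of the achievable throughput.

The restriction to common rates is the source of the difficulty. Without it, one can smooth the objective and pay marginal contributions [3], but these payments change when agents merge or split their records. With common rates, an agent takes account of how her work changes the price of everything else she produces. This distortion can vanish in large populations [4], [5], but an agent in a team may dominate one stage.

Neighboring models have constant-factor guarantees or limits. Smooth single-price mechanisms for a divisible resource cannot guarantee more than $3/4$ of the optimal surplus [6]. Local utility design for discrete resource allocation achieves a fraction $1-c/e$ at curvature $c$ [7]. With binary participation, private costs and a budget, the best large-market factor for deterministic cost-oblivious payments is two [8]. These models differ from ours and do not settle our question.

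Several pools also complicate the equilibrium analysis. The convergence argument of [1] relies on a scalar aggregate [9]. The fragile CPR game of [10] has been extended to several pools, where equilibria are known to exist [11]. However, continuous best response dynamics can cycle when players divide budgets among proportionally shared resources, and also in strongly monotone games [12].

Our rates are built from a self-concordant barrier [13]–[15]. Along nonnegative directions, the gradient of such a barrier controls its Hessian. In the game, this means that an agent's influence on relative prices is controlled by her earnings. A common multiplier that rises with team performance then outweighs this influence for agents of every size.

The use of a group reward outside a balanced budget goes back to Holmström [16]. A related control of Hessians by gradients, obtained by raising norms to high powers, appears in online optimization [17]. Our convergence proof adapts the "value plus squared distance" argument for randomized coordinate descent [18].

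This paper makes four contributions. First, we formulate a CPR game that covers heterogeneous tasks and any number of stages, and construct barrier-based rates (Section II). Second, we prove that a PNE exists, and that it is unique when the multiplier is sufficiently steep (Section III). Third, for a steeper multiplier, we prove global convergence of random sequential best responses (Section IV). Neither threshold depends on the team. Fourth, and most importantly, we obtain a price of anarchy of $1+\varepsilon$, and show that the steepness used for this has optimal order among locally Lipschitz rules with quasiconcave utilities (Section V). Section VI gives two examples.

## II. Background and Problem Formulation

This section presents the team model, the class of payment rules, and our design.

### A. Problem Description

There are $m$ operations and a set $\mathcal N=\{1,\dots,N\}$ of agents. Agent $i$ chooses a vector $y_i\in S_i$ of work rates, and the total output is $Y=\sum_i y_i$. The designer knows the team objective $W(Y)$, but knows neither $N$ nor the sets $S_i$. Let $\Omega=\mathbb R^m_{>0}$. We assume the following throughout.

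- **(A1)** Each $S_i\subset\mathbb R^m_{\ge0}$ is compact and convex, and meets $\Omega$.
- **(A2)** $W:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$ is continuous, concave, nondecreasing, and positive on $\Omega$.

The basic example is a *time-sharing* agent with speeds $\mu_{ij}>0$, for whom

$$S_i=\Big\{z\ge0:\ \sum_{j=1}^m z_j/\mu_{ij}\le1\Big\}.\tag{1}$$

If each of $n$ task types needs a service and a review, then $m=2n$ and the throughput is

$$W(Y)=\sum_{k=1}^n\min\{Y_k^S,Y_k^R\}.\tag{2}$$

The problem in [1] has $n=1$ and equality in (1). Assumption (A2) also allows longer tandem lines, unequal task values and limited task supplies.

### B. A Game with Several Common Pools

A *rule* is a map $p:\Omega\to\mathbb R^m_{\ge0}\setminus\{0\}$, where $p_j(Y)$ is the payment per unit of operation $j$. Player $i$ has utility

$$u_i(y)=p(Y)\cdot y_i\quad\text{for }Y\in\Omega,\tag{3}$$

and $u_i(y)=0$ otherwise. As in [1], the only cost of an activity is the time it takes from other activities.

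A PNE is a profile at which each player maximizes her utility given the others' strategies. Let $W^{\rm opt}$ be the maximum of $W$ over $\sum_iS_i$.

**Definition 1** (***Price of anarchy***). $\mathrm{PoA}(p)$ is the supremum of $W^{\rm opt}/W(Y)$ over all $N$, all teams satisfying (A1), and all their PNEs.

**Definition 2** (***Regular rule***). A rule is regular if it is locally Lipschitz and, for every $X\ge0$, the map $z\mapsto p(X+z)\cdot z$ is quasiconcave on $\{z\ge0:X+z\in\Omega\}$.

**Definition 3** (***Leverage***). The leverage $\beta(p)\in[0,\infty]$ is the infimum of all $\beta\ge0$ such that $t\,p(tY)\le t^\beta p(Y)$ for every $Y\in\Omega$ and $t\ge1$.

Thus, if everyone's output is multiplied by $t\ge 1$, nobody's pay is multiplied by more than $t^{\beta(p)}$. Fixed pots shared proportionally have leverage zero. Constant piece rates have leverage one.

### C. The Barrier Rule

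A *$\vartheta$-barrier* for an open convex set is a convex $C^3$ function $F$ that tends to infinity at the boundary and satisfies

$$|D^3F[h,h,h]|\le2\big(D^2F[h,h]\big)^{3/2},\qquad (DF[h])^2\le\vartheta\,D^2F[h,h].$$

Let $F$ be a $\vartheta$-barrier, $\vartheta\ge1$, for an open convex set $C\subset\mathbb R^{m+1}$ such that

$$C\cap\{\tau>0\}=\{(Y,\tau):Y\in\Omega,\ 0<\tau<W(Y)\}.$$

We can always take $\vartheta=m+1$. Indeed, the set on the right contains no line, and every open convex subset of $\mathbb R^d$ containing no line has a $d$-barrier [15, Theorem 2].

Choose $a\ge1$ and $\kappa\ge2$, and put $\nu=\vartheta+a$. Define

$$f(Y)=\min_{0<\tau<W(Y)}\{F(Y,\tau)-a\log\tau\},\qquad q(Y)=-\nabla f(Y).\tag{4}$$

The *barrier rule* is

$$p(Y)=e^{-\kappa f(Y)}q(Y).\tag{5}$$

The vector $q$ sets relative prices, and $e^{-\kappa f}$ is the common multiplier. We denote the resulting game by $\Gamma$. Write $\langle h,h'\rangle_Y=D^2f(Y)[h,h']$, with associated norm $\|h\|_Y$.

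**Lemma 1** (***Barrier prices***). *The function $f$ is a $\nu$-barrier for $\Omega$. For every $Y\in\Omega$ and $z\ge0$,*

$$\|z\|_Y\le q(Y)\cdot z,\qquad q(Y)\cdot Y\le\nu.\tag{6}$$

*Moreover, if $Z\ge0$ and $q(Y)\cdot Z\le q(Y)\cdot Y$, then $W(Z)\le(1+\vartheta/a)W(Y)$.*

*Proof.* The proof is in Appendix A. ∎

## III. Existence and Uniqueness of PNE

We first describe best responses in $\Gamma$.

**Lemma 2** (***Best response***). *The barrier rule is regular. Against any strategies of the others, player $i$ has a unique best response $b$, and the resulting total output $Z$ lies in $\Omega$. With $s=q(Z)\cdot b$, every $z\in S_i$ satisfies*

$$q(Z)\cdot(z-b)\le\frac{\langle b,z-b\rangle_Z}{1+\kappa s},\tag{7}$$

$$q(Z)\cdot z\le\frac{\kappa}{\kappa-1}\,s.\tag{8}$$

**Theorem 1** (***Existence of PNE***). *Under (A1)–(A2), the game $\Gamma$ has a PNE for every $\kappa\ge2$.*

*Proof.* Lemma 2 and Theorem 1 are proved in Appendix B. ∎

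Inequality (8) says that a player who fully anticipates her effect on prices still acts almost as a price taker. This holds even if she is the only contributor to some pool.

**Theorem 2** (***Uniqueness of PNE***). *Under (A1)–(A2), if $\kappa\ge250\nu$, then $\Gamma$ has exactly one PNE.*

*Proof.* The proof is in Appendix C. ∎

**Remark 1.** A coalition that maximizes its total pay acts as one player whose strategy set is the sum of its members' sets. This set satisfies (A1). All our guarantees for $\Gamma$ therefore hold under any partition of the team into coalitions.

## IV. Convergence to the Nash Equilibrium

In *random sequential best response dynamics*, one player is drawn uniformly and independently at each step, and she switches to her best response. She needs to know only the rule, her own strategy set and strategy, and the current total output.

**Theorem 3** (***Global convergence***). *Assume (A1)–(A2) and $\kappa\ge10^9\nu^3$. From every initial profile, these dynamics converge almost surely to the unique PNE $y^\ast$.*

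*Let $Y^\ast$ be its total output, and suppose that the initial total output is at least $Y^\ast/\rho$, where $\rho\ge1$. For $\zeta\in(0,1]$, the expected number of steps until $|Y_j-Y_j^\ast|\le\zeta Y_j^\ast$ first holds for all $j$ is at most*

$$8N\kappa\nu\big(2+\nu\log\rho+\log(8/\zeta^2)\big).\tag{9}$$

*Proof.* The proof is in Appendix D. ∎

For given $\rho$ and $\zeta$, the bound on revisions per player depends neither on the size of the team nor on its skills. We have not optimized the constants.

## V. Team Performance and Inefficiency of PNE

We now prove our main results, which match up to a constant factor.

### A. Near-Optimality of Every PNE

**Theorem 4** (***Upper bound on inefficiency***). *Under (A1)–(A2), the barrier rule satisfies*

$$\mathrm{PoA}(p)\le\frac{\kappa}{\kappa-1}\Big(1+\frac{\vartheta}{a}\Big),\qquad \beta(p)\le1+(\kappa+1)\nu.\tag{10}$$

*Proof.* Let $Y$ be the total output at a PNE, and let $Y^{\rm opt}$ be an optimal total output. Put $Z=(1-1/\kappa)Y^{\rm opt}$. Summing (8) over the players gives $q(Y)\cdot Z\le q(Y)\cdot Y$. Concavity, $W(0)\ge0$ and Lemma 1 now give

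$$(1-1/\kappa)W^{\rm opt}\le W(Z)\le(1+\vartheta/a)W(Y).$$

For the leverage, (6) implies that at every $Y\in\Omega$,

$$Y\cdot\nabla\log p_j(Y)=\kappa\,q(Y)\cdot Y-\frac{\langle Y,e_j\rangle_Y}{q_j(Y)}\le\kappa\nu+\nu.$$

Integration along rays completes the proof. ∎

**Corollary 1** (***Design for a given accuracy***). *Let $\varepsilon\in(0,1]$, $\vartheta=m+1$ and $a=3\vartheta/\varepsilon$. Each of the following choices gives $\mathrm{PoA}(p)\le1+\varepsilon$.*

1. *With $\kappa=1+3/\varepsilon$, a PNE exists and $\beta(p)\le21(m+1)/\varepsilon^2$.*
2. *With $\kappa=250\nu$, the PNE is unique and $\beta(p)=O(m^2/\varepsilon^2)$.*
3. *With $\kappa=10^9\nu^3$, Theorem 3 also applies and $\beta(p)=O(m^4/\varepsilon^4)$.*

*Proof.* In each case $\kappa\ge1+3/\varepsilon$, so $\mathrm{PoA}(p)\le(1+\varepsilon/3)^2\le1+\varepsilon$. The rest follows from Theorems 1–4 and $\nu\le4(m+1)/\varepsilon$. ∎

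### B. The Leverage That Efficiency Requires

Multiplying $p$ by a positive constant changes no best response, so the level of pay can be chosen freely. Its sensitivity to output, however, is large. The next theorem shows that no regular rule avoids this.

**Theorem 5** (***Lower bound on leverage***). *Let $W$ be the throughput (2) with $n\ge1$ task types, and let $0<\varepsilon\le1/16$. Every regular rule with $\mathrm{PoA}(p)\le1+\varepsilon$ satisfies*

$$\beta(p)\ge\frac{n}{2048\,\varepsilon^2}-12n.\tag{11}$$

*Moreover, no regular rule has $\mathrm{PoA}(p)=1$.*

*Proof.* The proof is in Appendix E. ∎

**Corollary 2** (***Optimal leverage***). *For the throughput (2) and $0<\varepsilon\le1/250$, the infimum of $\beta(p)$ over regular rules with $\mathrm{PoA}(p)\le1+\varepsilon$ lies between*

$$\frac{m}{8192\,\varepsilon^2}\qquad\text{and}\qquad\frac{21(m+1)}{\varepsilon^2}.$$

*Proof.* Combine (11), where $m=2n$, with Corollary 1. ∎

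The lower bound comes from a conflict between small and large players. To keep small players balanced between service and review, relative prices must change substantially over an imbalance of order $\varepsilon$. A specialist in one task type can exploit this sensitivity. She earns only about a fraction $1/n$ of total pay, so holding her distortion to order $\varepsilon$ takes leverage of order $n/\varepsilon^2$.

**Remark 2.** The teams in the proof have line segments as strategy sets. If marginal pay is strictly positive in every operation wherever $p$ is differentiable, as it is for the barrier rule, then teams of the form (1) suffice. See the end of Appendix E.

## VI. Illustrations

**Example 1 (tandem line).** For $W(Y)=\min_jY_j$, take $F=-\sum_j\log(Y_j-\tau)$, which has $\vartheta=m$. Let $\tau\in(0,\min_jY_j)$ be the unique solution of $\sum_j\tau/(Y_j-\tau)=a$. Then

$$p_j(Y)=\frac{1}{Y_j-\tau}\Big[\tau^a\prod_{l=1}^m(Y_l-\tau)\Big]^\kappa.$$

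Each stage pays in inverse proportion to its slack, and $\tau$ can be found by bisection. For $m=2$, this is an explicit rule for the problem of [1].

**Example 2 (role of the multiplier).** Consider two stages and two time-sharing players with speeds $(3,1)$ and $(1,3)$. Full specialization gives the optimal throughput $3$.

Under fixed pots, $p_j=1/Y_j$, the profile $y_1=(3/2,1/2)$, $y_2=(1/2,3/2)$ is a PNE. Indeed, utilities are concave and each player's marginal pay per unit of time is $3/8$ at both stages. The stages are perfectly balanced, yet throughput is only $2$.

Now multiply both rates by $(Y_1Y_2)^2$, which is (5) with $f=-\log(Y_1Y_2)$ and $\kappa=2$. At full specialization, each player's marginal pay per unit of time is twice as large at her faster stage. Utilities are log-concave by the calculation in Appendix B, so the optimum is now a PNE.

## VII. Conclusions and Future Directions

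Under (A1)–(A2), common per-task rates that depend only on total output can bring every equilibrium of every team within a factor $1+\varepsilon$ of the optimum. For heterogeneous service-and-review tasks and small $\varepsilon$, leverage of order $m/\varepsilon^2$ is necessary and sufficient among regular rules. Larger polynomial leverage also gives uniqueness and global convergence.

We do not know whether the last two properties can be obtained at the optimal leverage, or whether cyclic revision converges under a threshold independent of $N$. The general barrier of [15] may be expensive to evaluate, so explicit barriers such as that of Example 1 are preferable when available. Private effort costs and hard budgets lie outside our model and are natural next questions.

## Appendix

### A. Proof of Lemma 1 [Barrier Prices]

We use the following standard facts [14, Sections 4.1–4.2]. Barrier parameters add under sums, and $-a\log\tau$ is an $a$-barrier for $a\ge1$. Every $\nu$-barrier $f$ satisfies:

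- **(B1)** $\nabla f(Y)\cdot(Z-Y)\le\nu$ for $Z$ in the closure of its domain.

If the domain contains no line, the Hessian is positive definite and the following hold, with $r=\|Z-Y\|_Y$.

- **(B2)** $|D^3f(Y)[h_1,h_2,h_3]|\le2\|h_1\|_Y\|h_2\|_Y\|h_3\|_Y$.
- **(B3)** If $r<1$, then $Z$ is in the domain and $(1-r)\|h\|_Y\le\|h\|_Z\le\|h\|_Y/(1-r)$.
- **(B4)** For $Z$ in the domain, $(\nabla f(Z)-\nabla f(Y))\cdot(Z-Y)\ge r^2/(1+r)$ and
$$\omega(r)\le f(Z)-f(Y)-\nabla f(Y)\cdot(Z-Y)\le\omega_\ast(r),$$
where the upper bound requires $r<1$.

Here $\omega(r)=r-\log(1+r)$ and $\omega_\ast(r)=-r-\log(1-r)$. For $r\ge0$ and $0\le\theta\le1/2$, we have $\theta r-\omega(r)\le\omega_\ast(\theta)\le\theta^2$.

The first two assertions of the lemma are classical [13], and we include their short proofs. The function $\hat F=F-a\log\tau$ is a $\nu$-barrier with positive definite Hessian. Hence the minimizer $\tau(Y)$ in (4) is unique and $C^2$. Since $\nabla f(Y)=\nabla_Y\hat F(Y,\tau(Y))$, the function $f$ is $C^3$.

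For $\hat h=(h,D\tau[h])$, we have $Df[h]=D\hat F[\hat h]$ and

$$D^2f[h,h]=D^2\hat F[\hat h,\hat h]=\min_\sigma D^2\hat F[(h,\sigma),(h,\sigma)].$$

The envelope theorem then gives $D^3f[h,h,h]=D^3\hat F[\hat h,\hat h,\hat h]$. As $Y$ approaches a point of $\partial\Omega$, the pair $(Y,\tau(Y))$ stays bounded and approaches the boundary of the domain of $\hat F$. Thus $f$ is a $\nu$-barrier.

Let $z\ge0$. Applying (B1) with $Z=Y+tz$ and $t\to\infty$ shows that $f$ is nonincreasing. By (B4),

$$0\ge f(Y+tz)-f(Y)\ge-t\,q(Y)\cdot z+\omega(t\|z\|_Y).$$

Dividing by $t$ and letting $t\to\infty$ gives the first inequality in (6). In particular, $q(Y)\in\Omega$. The second inequality is (B1) with $Z=0$.

Finally, at $(Y,\tau(Y))$ we have $\nabla_YF=-q(Y)$ and $\partial_\tau F=a/\tau$. For $Z\ge0$, the point $(Z,W(Z))$ lies in the closure of $C$. Applying (B1) to $F$ gives

$$q(Y)\cdot(Y-Z)+\frac a\tau\big(W(Z)-\tau\big)\le\vartheta.$$

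If the first term is nonnegative, then $W(Z)\le(1+\vartheta/a)\tau\le(1+\vartheta/a)W(Y)$. ∎

### B. Proofs of Lemma 2 and Theorem 1 [Existence of PNE]

Fix the others' total output $X\ge0$. The utility $U(z)$ of a player is positive on the convex set $\{z\ge0:z\ne0,\ X+z\in\Omega\}$, and zero at every other $z\ge0$. On this set,

$$U(z)=e^{-\kappa f(X+z)}s(z),\qquad s(z)=q(X+z)\cdot z.$$

Take derivatives of $f$ and norms at $X+z$. By (B2) and (6),

$$D^2s[h,h]=-2\|h\|^2-D^3f[z,h,h]\le2(s-1)\|h\|^2.$$

Consequently,

$$D^2\log U[h,h]\le-(\kappa-2+2/s)\|h\|^2<0\qquad(h\ne0).$$

Thus $U$ is strictly log-concave where it is positive, and quasiconcave on $\mathbb R^m_{\ge0}$. Since $p$ is $C^2$, it is regular.

By (6), $0\le u_i\le\nu e^{-\kappa f(Y)}$, so $u_i$ is continuous also where $Y\in\partial\Omega$. Its maximum over $S_i$ is positive by (A1). The maximizer $b$ is therefore unique, and $Z=X+b\in\Omega$. The gradient is

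$$\nabla U(z)=e^{-\kappa f}\big[(1+\kappa s)q-\nabla^2f\,z\big],\tag{12}$$

which is strictly positive by (6). The first-order condition at $b$ is (7). It implies

$$q(Z)\cdot z-s\le\frac{\|b\|_Z\|z\|_Z}{1+\kappa s}\le\frac{q(Z)\cdot z}{\kappa},$$

which is (8).

A game with finitely many players, nonempty compact convex strategy sets, and continuous utilities that are quasiconcave in own strategy has a PNE [19, Theorem 1.2]. This proves Theorem 1. ∎

### C. Proof of Theorem 2 [Uniqueness of PNE]

Let $\kappa\ge250\nu$, and fix a PNE $y^\ast$ with total output $Y^\ast$. Here and in Appendix D, norms and inner products without subscripts are taken at $Y^\ast$. Put

$$q^\ast=q(Y^\ast),\qquad s_i=q^\ast\cdot y_i^\ast,\qquad d_i=(1+\kappa s_i)^{-1}.$$

By (6) and (8),

$$\sum_is_i\le\nu,\qquad d_is_i\le\frac1\kappa,\qquad\|y_i^\ast\|\le s_i,\qquad\|z\|\le2s_i\quad(z\in S_i).\tag{13}$$

If $Z$ and $Z'$ are within distance $r\le1/10$ of $Y^\ast$, then (B3) and integration along a segment give

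$$|\langle h,h'\rangle_Z-\langle h,h'\rangle|\le3r\|h\|\|h'\|,\tag{14}$$

$$|(q(Z')-q(Z))\cdot h-\langle Z-Z',h\rangle|\le3r\|Z-Z'\|\|h\|.\tag{15}$$

For $z\in S_i$, inequality (7) at $y^\ast$ shows that

$$\phi_i(z):=\frac{d_i}2\big(\|z\|^2-\|y_i^\ast\|^2\big)-q^\ast\cdot(z-y_i^\ast)\ \ge\ \frac{d_i}2\|z-y_i^\ast\|^2.\tag{16}$$

The errors in the next lemma are proportional to $s_i$. This allows us to sum them without any dependence on $N$.

**Lemma 3** (***Best responses near the PNE***). *Let $b$ be a best response of player $i$ whose resulting total output $Z$ has $r=\|Z-Y^\ast\|\le1/10$. Put $\Delta=b-y_i^\ast$ and $\eta=14d_is_i(r+d_i\|\Delta\|)$. Then*

$$q(Z)\cdot(z-b)-d_i\langle b,z-b\rangle\le\eta\|z-b\|\qquad(z\in S_i),\tag{17}$$

$$(q^\ast-q(Z))\cdot\Delta+\phi_i(b)\le196\,s_ir^2/\kappa.\tag{18}$$

*Proof.* Let $s=q(Z)\cdot b$ and $d=(1+\kappa s)^{-1}$. By (13), (15), and (7) at $y^\ast$,

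$$s-s_i=(q(Z)-q^\ast)\cdot b+q^\ast\cdot\Delta\le4rs_i+d_is_i\|\Delta\|.$$

If $s\le s_i$, then $ds\le d_is_i$, and (7) at $b$ gives

$$s_i-s=(q^\ast-q(Z))\cdot y_i^\ast-q(Z)\cdot\Delta\le2rs_i+2d_is_i\|\Delta\|.$$

In either case, $|s-s_i|\le4s_i(r+d_i\|\Delta\|)$. Also,

$$|d-d_i|\,\|b\|_Z\le\kappa dd_i|s-s_i|\,s\le d_i|s-s_i|.$$

Using $\|h\|_Z\le2\|h\|$ and (14), we obtain

$$|d\langle b,h\rangle_Z-d_i\langle b,h\rangle|\le\big(2d_i|s-s_i|+6rd_is_i\big)\|h\|\le\eta\|h\|.$$

Thus (17) follows from (7). Taking $z=y_i^\ast$ in (17) gives

$$(q^\ast-q(Z))\cdot\Delta+\phi_i(b)+\frac{d_i}2\|\Delta\|^2\le14d_is_ir\|\Delta\|+\frac{14}{\kappa}d_i\|\Delta\|^2.$$

Now use $14/\kappa\le1/4$, the bound $14s_ir\|\Delta\|\le\|\Delta\|^2/4+196s_i^2r^2$, and $d_is_i\le1/\kappa$. This proves (18). ∎

*Proof of Theorem 2.* Let $y$ be any PNE, and put $r=\|Y-Y^\ast\|$. Summing (8) at each of the two equilibria and using (B4),

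$$\frac{r^2}{1+r}\le(q^\ast-q(Y))\cdot(Y-Y^\ast)\le\frac{2\nu}{\kappa-1}<\frac1{110}.$$

Hence $r<1/10$, and (18) applies to every $y_i$. Summation gives

$$\frac{r^2}{1.1}+\sum_i\phi_i(y_i)\le\frac{196}{250}r^2.$$

Therefore $r=0$ and every $\phi_i(y_i)=0$. By (16), $y=y^\ast$. ∎

### D. Proof of Theorem 3 [Global Convergence]

After the first revision the total output stays in $\Omega$, so we consider only such profiles. Let $y^i$ be the profile obtained from $y$ when player $i$ best responds. For a function $H$ of the profile, write

$$\mathcal AH(y)=\sum_i\big[H(y^i)-H(y)\big].$$

The expected change of $H$ in one step is $\mathcal AH/N$. Define

$$D(Y)=f(Y)-f(Y^\ast)+q^\ast\cdot(Y-Y^\ast),\qquad Q(y)=\frac12\sum_i\|y_i-y_i^\ast\|^2,$$

$$V(y)=D(Y)+\sum_i\phi_i(y_i)=f(Y)-f(Y^\ast)+\sum_i\frac{d_i}2\big(\|y_i\|^2-\|y_i^\ast\|^2\big).\tag{19}$$

These functions are nonnegative. By (13) and (16), $Q\le4.5\nu^2$ and $Q\le(1+\kappa\nu)V$. We construct a Lyapunov function in five steps.

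**Step 1:** *A best response almost minimizes $f$.*

Set $f=\infty$ outside $\Omega$. Fix $i$, and put

$$X=Y-y_i,\qquad\sigma_i=q(Y)\cdot y_i,\qquad I_i=f(Y)-\min_{z\in S_i}f(X+z)\ge0.$$

Let $b,Z,s$ be as in Lemma 2, and let $\theta=s/(1+\kappa s)$. By (B4), (6) and (7), every $z\in S_i$ satisfies

$$f(X+z)-f(Z)\ge\omega(\|z-b\|_Z)-\theta\|z-b\|_Z\ge-\theta^2.$$

Thus $f(Z)-f(Y)\le-I_i+\theta^2$.

If $\sigma_i\le1/2$, then (6), (B3) and (B4) give $X\in\Omega$ and $f(X)\le f(Y)+2\sigma_i$. Convexity gives $s\le f(X)-f(Z)\le2\sigma_i+I_i$, and hence

$$\theta^2\le\frac s{4\kappa}\le\frac{2\sigma_i+I_i}{4\kappa}.$$

If $\sigma_i>1/2$, the same final bound follows from $\theta\le1/\kappa$. Since $d_i\|b\|^2/2\le2s_i/\kappa$, we conclude that

$$V(y^i)-V(y)\le-\frac{I_i}2+\frac{\sigma_i+4s_i}{2\kappa}.\tag{20}$$

**Step 2:** *If $V\ge1/2000$, then $\mathcal AV\le-2\nu/\kappa$.*

Let $z_i$ maximize $q(Y)\cdot z$ over $S_i$. Put $\gamma_i=q(Y)\cdot(z_i-y_i)$ and $\gamma=\sum_i\gamma_i$. By convexity, (13) and (19),

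$$\gamma\ge f(Y)-f(Y^\ast)\ge V-2\nu/\kappa\ge1/2500.$$

By (6), $\sum_i\|z_i-y_i\|_Y\le\gamma+2\nu$. Take $t=\gamma/[2(\gamma+2\nu)^2]$. Then $t\le1$ and $t\|z_i-y_i\|_Y\le1/2$. Applying (B4) to the move $t(z_i-y_i)$ gives $I_i\ge t\gamma_i-t^2\|z_i-y_i\|_Y^2$. Therefore

$$\sum_iI_i\ge\frac{\gamma^2}{4(\gamma+2\nu)^2}\ge\frac1{4(5001\nu)^2}\ge\frac{9\nu}{\kappa}.$$

Summing (20) and using $\sum_i\sigma_i\le\nu$ proves the claim.

**Step 3:** *If $V\le1/500$, then*

$$\mathcal AV\le-G/4+1500\nu V/\kappa,\tag{21}$$

*where $\delta_i$ is the move of player $i$ and $G=\sum_i\|\delta_i\|^2$.*

By (20), $V(y^i)\le1/250<\omega(1/10)$. Hence $Y$ and $Z=Y+\delta_i$ lie within distance $1/10$ of $Y^\ast$. On this ball, (14) shows that the first-order Taylor remainder of $f$ is between $0.35$ and $0.65$ times the squared distance. In particular, $\|Y-Y^\ast\|^2\le3D(Y)$, and likewise for $Z$.

We have the identity

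$$V(y)-V(y^i)=\big[f(Y)-f(Z)-q(Z)\cdot\delta_i\big]+\frac{d_i}2\|\delta_i\|^2+\big[q(Z)\cdot\delta_i-d_i\langle b,\delta_i\rangle\big].$$

Applying (17) with $z=y_i$ gives

$$V(y^i)-V(y)\le-0.35\|\delta_i\|^2+\eta\|\delta_i\|\le-\tfrac14\|\delta_i\|^2+2.5\eta^2.$$

Since $d_i^2s_i^2\le s_i/(4\kappa)$,

$$\eta^2\le\frac{98s_i}{\kappa}\big(3D(Z)+2\phi_i(b)\big)\le\frac{294s_i}{\kappa}V(y^i).$$

These two inequalities first give $V(y^i)\le2V(y)$, and then give (21) by summation. They also show that $Y$ and $Z$ lie within distance $\sqrt{6V(y)}$ of $Y^\ast$.

**Step 4:** *If $V\le1/500$, then*

$$\mathcal A(V+Q)\le-V/2+500\nu^2G.\tag{22}$$

Split the first term of (18) as

$$(q^\ast-q(Z))\cdot\Delta=\nabla D(Y)\cdot(y_i-y_i^\ast)+\nabla D(Y)\cdot\delta_i+(q(Y)-q(Z))\cdot\Delta.$$

The middle term is at least $D(Z)-D(Y)-\|\delta_i\|^2$. For the last term, use (15), $\|\Delta\|\le3s_i$, and $\langle\delta_i,\Delta\rangle\ge Q(y^i)-Q(y)$. Then (18) yields

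$$\begin{aligned}&\nabla D(Y)\cdot(y_i-y_i^\ast)+\phi_i(y_i)+(V+Q)(y^i)-(V+Q)(y)\\&\qquad\le\|\delta_i\|^2+9\sqrt{6V}\,s_i\|\delta_i\|+1176\,s_iV/\kappa.\end{aligned}$$

Convexity gives $\nabla D(Y)\cdot(Y-Y^\ast)\ge D(Y)$. Summing over $i$, we obtain

$$V+\mathcal A(V+Q)\le G+9\nu\sqrt{6VG}+V/4\le(1+486\nu^2)G+V/2.$$

This proves (22).

**Step 5:** *The estimates combine into one Lyapunov function.*

Put

$$\lambda=10^{-4}\nu^{-2},\qquad L=V+\lambda(V+Q),\qquad M=\min\{L,\ V/2+1/1000\}.$$

If $M(y)=L(y)$, then $V\le1/500$. In this case (21), (22) and $L\le2\lambda\kappa\nu V$ give

$$\mathcal AM\le\mathcal AL\le-\lambda V/4\le-M/(8\kappa\nu).$$

Otherwise, $\lambda Q\le4.5\times10^{-4}$ forces $V\ge1/2000$. Step 2 then gives $\mathcal AM\le\mathcal AV/2\le-\nu/\kappa$. In both cases,

$$\mathcal AM\le-\frac{\min\{M,1\}}{8\kappa\nu}.\tag{23}$$

Let $M_t$ be the value of $M$ after $t$ steps. By (23), $\mathbb E\sum_t\min\{M_t,1\}<\infty$, so $M_t\to0$ almost surely. Since $V\le2M$, inequality (16) gives convergence to $y^\ast$.

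For the time bound, let $T$ be the first time that $M\le\zeta^2/8$. At that time $D(Y)\le\zeta^2/4\le\omega(\zeta)$, so $\|Y-Y^\ast\|\le\zeta$. The open unit ball around $Y^\ast$ lies in $\Omega$ by (B3), and hence $|Y_j-Y_j^\ast|\le\zeta Y_j^\ast$ for all $j$. The function

$$\psi(x)=\int_0^x\frac{du}{\max\{\zeta^2/8,\min\{u,1\}\}}$$

is nonnegative, increasing and concave. By (23), $\psi(M_t)$ falls in conditional expectation by at least $1/(8N\kappa\nu)$ at each step before $T$. Therefore

$$\mathbb ET\le8N\kappa\nu\,\psi(M_0)\le8N\kappa\nu\big(1+\log(8/\zeta^2)+M_0\big).$$

Finally, (6) gives $f(Y^\ast/\rho)-f(Y^\ast)\le\nu\log\rho$. Since $f$ is nonincreasing, (19) gives $M_0\le1+\nu\log\rho$. This proves (9). ∎

### E. Proof of Theorem 5 [Lower Bound on Leverage]

Let $p$ be regular with $\mathrm{PoA}(p)\le1+\varepsilon$. By Rademacher's theorem, $p$ is differentiable almost everywhere. At such a point $Y$, a player producing $y$ has marginal pay

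$$g(y)=p(Y)+Dp(Y)^{\mathsf T}y.$$

**Lemma 4** (***Test teams***). *Suppose that $p$ is differentiable at $Y=y_0+\sum_{k\in K}y_k$, where $y_0\in\Omega$, $y_k\ge0$, and $K$ is finite and possibly empty. Let $z_0\ge0$ and $z_k\in\Omega$ satisfy*

$$p(Y)\cdot z_0\le p(Y)\cdot y_0,\qquad g(y_k)\cdot(z_k-y_k)<0\quad(k\in K).$$

*Then $W(z_0+\sum_kz_k)\le(1+\varepsilon)W(Y)$.*

*Proof.* Fix $\xi\in(0,1)$. Since $p(Y)\cdot y_0>0$, every large integer $J$ satisfies $g(y_0/J)\cdot(\xi z_0-y_0)<0$. Form a team with $J$ players whose strategy set is the segment $[y_0/J,\xi z_0/J]$, and one player with the segment $[y_k,z_k]$ for each $k\in K$. This team satisfies (A1).

Place every player at the first endpoint of her segment. Her utility has a strictly negative derivative along the segment, so by quasiconcavity no point of it is better. The profile is thus a PNE with total output $Y$. The output $\xi z_0+\sum_kz_k$ is feasible, and letting $\xi\to1$ proves the claim. ∎

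To prove (11), we may assume that $\beta=\beta(p)$ is finite. We use three steps.

**Step 1:** *Small players force the pay toward the slower stage.*

Put

$$P_k=p_k^S+p_k^R,\qquad B=p(Y)\cdot Y,\qquad\pi=\frac{B}{(1+\varepsilon)W(Y)}>0.$$

Apply Lemma 4 with $K=\emptyset$ and $z_0=t(e_k^S+e_k^R)$. It shows that $tP_k\le B$ implies $t\le(1+\varepsilon)W(Y)$. Hence $P_k\ge\pi$ at points of differentiability, and everywhere by continuity.

The fraction $\theta_k=p_k^R/P_k\in[0,1]$ is therefore locally Lipschitz. Define

$$\ell_k=(1-\theta_k)Y_k^S+\theta_kY_k^R-\min\{Y_k^S,Y_k^R\}\ge0.$$

Since $B\ge\pi\big(W(Y)+\sum_k\ell_k\big)$, we have

$$\sum_k\ell_k\le\varepsilon W(Y).\tag{24}$$

**Step 2:** *Relative prices are steep somewhere.*

Let

$$v_k=\theta_ke_k^S-(1-\theta_k)e_k^R,\qquad c_k=\nabla\theta_k\cdot v_k.$$

Substituting $p_k^S=(1-\theta_k)P_k$ and $p_k^R=\theta_kP_k$ gives

$$p\cdot v_k=0,\qquad v_k^{\mathsf T}Dp\,v_k=-P_kc_k.\tag{25}$$

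In the coordinates $Y_k^S=x_k+t_k$ and $Y_k^R=x_k-t_k$,

$$\ell_k=t_k+|t_k|-2t_k\theta_k,\qquad 2c_k=\partial_{t_k}\theta_k-\partial_{x_k}\big[\theta_k(1-\theta_k)\big].$$

Put $w=8\varepsilon\le1/2$. Draw all coordinates independently, with $x_k$ uniform on $[1,2]$ and $t_k$ uniform on $[-w,w]$. Then $Y\in[1/2,5/2]^m$ and $W(Y)\le2n$. For $\chi(t)=1-t^2/w^2$, integration by parts gives

$$\mathbb E\big[\chi(t_k)\partial_{t_k}\theta_k\big]=\frac{\mathbb E[2t_k\theta_k]}{w^2}=\frac{w/2-\mathbb E\ell_k}{w^2}.$$

The integral of $\partial_{x_k}[\theta_k(1-\theta_k)]$ over $x_k\in[1,2]$ has absolute value at most $1/4$. Since $0\le\chi\le1$, inequality (24) yields

$$2\,\mathbb E\sum_k|c_k|\ge\frac{nw/2-2n\varepsilon}{w^2}-\frac n4=\frac n{32\varepsilon}-\frac n4\ge\frac n{64\varepsilon}.$$

We can thus fix a point $Y$ in this region where $p$ is differentiable and

$$\sum_k|c_k|\ge\frac n{128\varepsilon}.\tag{26}$$

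**Step 3:** *Specialists turn steep prices into lost throughput.*

Let $K=\{k:c_k\ne0\}$. For $k\in K$, consider the two vectors

$$\tfrac14(e_k^S+e_k^R)\pm\tfrac18v_k.$$

By (25), their values of $g(\cdot)\cdot v_k$ differ by $P_k|c_k|/4$. One of them, which we call $y_k$, therefore has $|g(y_k)\cdot v_k|\ge P_k|c_k|/8$. Choose $h_k\in\{v_k/8,-v_k/8\}$ so that

$$g(y_k)\cdot h_k\le-P_k|c_k|/64.$$

Differentiating the inequality in Definition 3 at $t=1$ gives $Dp(Y)Y\le(\beta-1)p(Y)$. Since $p\cdot y_k=P_k/4$,

$$y_k^{\mathsf T}Dp(Y)Y\le\beta P_k/4.\tag{27}$$

Also $B=(1+\varepsilon)W(Y)\pi\le3nP_k$. Hence $g(y_k)\cdot Y\le(\beta+12n)P_k/4$. Choose any

$$0<\alpha_k<\frac{|c_k|}{16(\beta+12n)},\qquad\text{and put}\qquad z_k=y_k+h_k+\alpha_kY.$$

Then $z_k\in\Omega$ and $g(y_k)\cdot(z_k-y_k)<0$.

Set $y_0=Y-\sum_ky_k$ and $z_0=y_0-\sum_kh_k$. Every coordinate of $y_0$ is at least $1/8$, so $z_0\ge0$. By (25), $p\cdot z_0=p\cdot y_0$. Moreover,

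$$z_0+\sum_kz_k=\Big(1+\sum_k\alpha_k\Big)Y.$$

Lemma 4 and homogeneity of (2) give $\sum_k\alpha_k\le\varepsilon$. Letting each $\alpha_k$ approach its upper bound, we obtain

$$\sum_k|c_k|\le16\varepsilon(\beta+12n).$$

Together with (26), this proves (11).

Suppose now that $\mathrm{PoA}(p)=1$. Leverage entered the argument only through (27). On $[1/2,5/2]^m$, the derivative of $p$ is bounded and each $P_k$ is bounded away from zero. Thus (27) holds with a finite constant in place of $\beta$, independent of $\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. ∎

*Proof of Remark 2.* When marginal pay is strictly positive, replace each segment in Lemma 4, with first endpoint $y\ne0$, by $\{z\ge0:g(y)\cdot z\le g(y)\cdot y\}$. This set has the form (1) and contains the segment. Quasiconcavity excludes improvements where the inequality is strict, and continuity excludes the others. The rest of the proof is unchanged. ∎

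## References

[1] P. Gupta, S. D. Bopardikar, and V. Srivastava, "Incentivizing collaboration in heterogeneous teams via common-pool resource games," arXiv:1908.03938.

[2] S. Andradóttir, H. Ayhan, and D. G. Down, "Dynamic server allocation for queueing networks with flexible servers," *Operations Research*, vol. 51, no. 6, 2003.

[3] J. R. Marden and A. Wierman, "Distributed welfare games," *Operations Research*, vol. 61, no. 1, 2013.

[4] P. Dubey, A. Mas-Colell, and M. Shubik, "Efficiency properties of strategic market games: An axiomatic approach," *Journal of Economic Theory*, vol. 22, no. 2, 1980.

[5] R. Cole and Y. Tao, "Large market games with near optimal efficiency," arXiv:1508.07370.

[6] R. Johari and J. N. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Operations Research*, vol. 57, no. 4, 2009.

[7] R. Chandan, D. Paccagnan, and J. R. Marden, "Tractable mechanisms for computing near-optimal utility functions," in *Proc. AAMAS*, 2021.

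[8] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng, "Compensation design," arXiv:2607.14438.

[9] M. K. Jensen, "Aggregative games and best-reply potentials," *Economic Theory*, vol. 43, no. 1, 2010.

[10] A. R. Hota, S. Garg, and S. Sundaram, "Fragility of the commons under prospect-theoretic risk attitudes," *Games and Economic Behavior*, vol. 98, 2016.

[11] C. Pelekis, P. Promponas, J. Alvarado, E.-E. Tsiropoulou, and S. Papavassiliou, "A fragile multi-CPR game," arXiv:2102.12820.

[12] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Y. T. Lee and M.-C. Yue, "Universal barrier is $n$-self-concordant," *Mathematics of Operations Research*, vol. 46, no. 3, 2021; arXiv:1809.03011.

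[16] B. Holmström, "Moral hazard in teams," *Bell Journal of Economics*, vol. 13, no. 2, 1982.

[17] T. Kesselheim, M. Molinaro, and S. Singla, "Supermodular approximation of norms and applications," in *Proc. STOC*, 2024.

[18] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM Journal on Optimization*, vol. 22, no. 2, 2012.

[19] D. Fudenberg and J. Tirole, *Game Theory*. MIT Press, 1991.
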